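# Social feasibility of DC grids: a threshold for voluntary flexibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an islanded Direct Current (DC) smart grid can respect its steady-state voltage limits if its $n$ prosumers decide independently, at random, how much of their load may be automated. Firstly, for constant-current loads on an arbitrary connected network, we bound the probability of infeasibility from above and from below. Both bounds depend on the least relative entropy needed to overload a node of an averaged model, once with tightened and once with relaxed limits. The tolerances do not depend on the topology and do not grow with $n$. They can be taken small when $n$ is large and the voltage band is wide compared with the drop that one prosumer causes on one line. Secondly, in an asymptotic regime of large grids and small current reserves, we obtain a cube-root law for the reserve that a plan based on mean adoption needs. Its constant is exactly $3/8$ for the worst network and $3/32$ for a uniform ring. Thirdly, reserves of the same order suffice under decentralized droop control, and also for constant-power loads with exact losses.

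## I. Introduction

An islanded grid supplied by renewable sources relies on flexible demand, and flexible demand relies on the consent of prosumers. Cucuzzella *et al.* [1] brought this consent into the control of DC grids. From prosumers' personal values they estimate the likelihood that each appliance will be automated, and they tune a distributed controller to the resulting mean flexibility. Their aim is to tell what is socially feasible apart from what is technically possible. Later work adds dynamics for the prosumers' behavior [2].

A likelihood, however, does not say *who* adopts. A few neighbors who decline can make a voltage limit unreachable even though the community as a whole is flexible enough. In this paper we ask how much adoption a given grid needs, and in what sense a model built on mean adoption can answer this question.

For known demands, the feasibility of DC grids is well understood [3], [4]. For random demands, one usually fixes the response of the sources [5], analyzes a particular stochastic algorithm [6], or looks for the most likely failure of a fixed network [7], [8]. Here the response may be any function of all the prosumers' decisions. The feasible set can then have exponentially many facets, and we need estimates that are uniform in the network.

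The closest mathematical work concerns the divisible sandpile, whose odometer is the least voltage drop of Section II. Levine *et al.* [9] determine when it is finite for i.i.d. masses on vertex-transitive graphs, and study its size on finite graphs at critical density. Bou-Rabee, Peres and Sava-Huss [10] extend the finiteness criterion to graphs of bounded degree, under moment conditions, by means of random walks in random scenery. We borrow this point of view; the exponent $3/4$ that it produces goes back to [11]. We also use the principle that large deviations are governed by product measures when a suitable complexity is small [12]–[14], together with Marton's sequential conditioning [15]. To our knowledge, a two-sided estimate of the voltage threshold valid for all networks was not available, nor were the constants below.

For independent adoption and steady-state constraints, our contributions are the following.

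1. For constant-current loads, we bound the failure probability of every connected grid on both sides by deterministic entropy problems, within the tolerances (10) (Theorem 1). An averaged design with tightened limits that withstands an entropy budget of about $\ln(n/\eta)$ fails with probability at most $\eta$. A budget of about $\ln(1/\eta)$ is necessary for the relaxed limits.
2. For large grids and small current reserves, we find the optimal topology-free trade-off between current and voltage reserves (Propositions 1 and 3).
3. We show that droop control needs reserves of the same order, provided they are kept in both directions (Proposition 2).
4. For constant-power loads, we show that mean adoption decides feasibility up to reserves of that order (Proposition 4).

Section II describes the grid and Section III formulates the problem. Section IV proves the main result, Section V derives reserves and a controller, and Section VI treats two case studies. Section VII concludes.

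**Notation.** Inequalities, squares and products of vectors are entrywise. The symbols $\mathbb I$, $\mathbf 1$ and $e_i$ denote the identity matrix, the ones vector and the $i$-th unit vector. The Euclidean norm is $\|\cdot\|$, and $\mathrm{KL}$ is relative entropy. The standard inequalities of Pinsker, Hoeffding and Bernstein are used as in [16].

## II. DC Smart Grid

We take the model of [1], with $n\ge2$ prosumers on a connected graph with incidence matrix $\mathcal B$:

$$
L_s\dot I_s=-R_sI_s-V+u_s,\qquad L\dot I=-RI-\mathcal B^\top V,\qquad C\dot V=I_s+\mathcal BI-I_lu_l. \tag{1}
$$

Here $I_s$, $I$ and $V$ are the generated currents, line currents and voltages, and $u_s,u_l$ are the inputs. The matrices $L_s,R_s,L,R,C,I_l$ are positive diagonal, with $I_{li}$ the demand of prosumer $i$. All line resistances are at most $r$.

With $\mathcal L:=\mathcal BR^{-1}\mathcal B^\top$, the steady states are the solutions to

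$$
I_s-I_lu_l=\mathcal LV. \tag{2}
$$

Each of them is globally attractive under the corresponding constant input [1, Prop. 1].

A fraction $\Psi_i\in[0,1]$ of the demand of prosumer $i$ can technically be automated, and the prosumer releases a share $y_i\in[0,1]$ of it. We use the constraints of [1] with a common voltage band, and add generation limits:

$$
V^{\min}\le V_i\le V^{\max},\qquad 1-\Psi_iy_i\le u_{li}\le1,\qquad 0\le I_{si}\le I_{si}^{\max}. \tag{3}
$$

Let $\Delta:=V^{\max}-V^{\min}>0$, $w_i:=\Psi_iI_{li}$, $W:=\mathrm{diag}(w_i)$ and $w:=\max_iw_i>0$. The *deficit* is

$$
\xi(y):=d-Wy,\qquad d:=I_l\mathbf 1-I_s^{\max}.
$$

We call a vector $\xi$ *$\Delta$-feasible* if $\mathcal Lz\ge\xi$ for some $z\in[0,\Delta]^n$.

**Lemma 1 (Least voltage drop).** Let $\kappa\ge0$ and $\mathcal Z:=\{z\ge0:(\mathcal L+\kappa\mathbb I)z\ge\xi\}$.

(a) If $\mathcal Z$ is nonempty, it has a least element $z$, and row $i$ holds with equality whenever $z_i>0$.

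(b) If $\kappa=0$ and $\mathbf 1^\top\xi\le0$, then $\mathcal Z$ is nonempty. Each positive entry $z_i$ of its least element equals $g^\top\xi$, where $g$ vanishes outside a connected proper subset $S\ni i$ and $g_S=\mathcal L_{SS}^{-1}e_i$. In particular, $\min_jg_j=0$ and $\mathcal Lg\le e_i$.

(c) Conditions (2), (3) have a solution if and only if $\xi(y)$ is $\Delta$-feasible.

*Proof.* The off-diagonal entries of $\mathcal L$ are nonpositive, so $\mathcal Z$ is closed under entrywise minima. Hence a minimizer of $\mathbf 1^\top z$ is the least element. If $z_i>0$ and row $i$ were slack, we could lower $z_i$. This proves (a).

For (b), solve $\mathcal Lz=\xi-n^{-1}(\mathbf 1^\top\xi)\mathbf 1$ and add a large constant. The least element has a zero entry, since otherwise a constant could be subtracted. Let $S$ be the component of $\{j:z_j>0\}$ containing $i$. Then $\mathcal L_{SS}z_S=\xi_S$, and $\mathcal L_{SS}^{-1}$ is symmetric and nonnegative.

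For (c), put $z=V^{\max}\mathbf 1-V$. Then (2) reads $\mathcal Lz=I_lu_l-I_s$, and under (3) the $i$-th entry on the right ranges over $[\xi_i(y),I_{li}]$. This gives necessity. Conversely, take the least element for $\kappa=0$. Either $(\mathcal Lz)_i=\xi_i(y)$, or $z_i=0$ and $(\mathcal Lz)_i\in[\xi_i(y),0]$. Both cases lie in the admissible range. ∎

The next lemma is the source of all our topology-free estimates.

**Lemma 2 (Green's functions).** Let $g\ge0$, $\mathcal Lg\le e_i$ and $m:=\mathbf 1^\top g$. Then $\|g\|_\infty\le m/n+\sqrt{2rm}$. If $\min_jg_j=0$, then

$$
\|g\|_\infty\le\sqrt{2rm},\qquad \|g\|^2\le\tfrac23\sqrt{2r}\,m^{3/2}+2rm. \tag{4}
$$

On a ring with all resistances equal to $r$, the vectors $g$ of Lemma 1(b) satisfy (4) with $r/4$ in place of $r$.

*Proof.* Relabel so that $g_1\ge\dots\ge g_n$, and sum the first $k<n$ rows of $\mathcal Lg\le e_i$. At least one line leaves these nodes, so $g_k-g_{k+1}\le r$.

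Suppose $g_n=0$ and let $m_k:=\sum_{j\ge k}g_j$. Then $m_k\ge\sum_{l\ge0}(g_k-lr)^+\ge g_k^2/(2r)$, which gives the first bound in (4). Moreover,

$$
\frac{g_k^2}{\sqrt{2r}}\le\sqrt{m_k}\,(m_k-m_{k+1})\le\int_{m_{k+1}}^{m_k}\sqrt t\,dt+g_1\big(\sqrt{m_k}-\sqrt{m_{k+1}}\big).
$$

Summing over $k$ gives the second bound. In general, apply the first bound to $g-g_n\mathbf 1$ and use $g_n\le m/n$.

On the ring, $g$ is a tent whose sides have integer lengths $a,b$. Its height is $h=rab/(a+b)$ and $m=rab/2$, so $h\le\sqrt{rm/2}$. Comparing a unimodal sum with its integral gives $\|g\|^2\le\frac23mh+h^2$. ∎

## III. Problem Formulation

### A. Prosumers' adoption

**Assumption 1 (Independent adoption).** The released shares $A_1,\dots,A_n$ are independent. Each $A_i$ takes finitely many values in $[0,1]$, with law $P_i$ and mean $\rho_i$. Their joint law is $P$.

In the setting of [1], $A_i$ is the energy-weighted share of the appliances that household $i$ automates, and $\rho_i$ is supplied by the regression on personal values. Decisions within a household may be correlated. The flexibility level $\Lambda$ of [1] corresponds to $\Psi_i\rho_i$.

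**Objective 1 (Social feasibility).** Determine $p_f:=P\big(\xi(A)\text{ is not }\Delta\text{-feasible}\big)$.

By Lemma 1(c), $p_f$ is the probability that no controller, even a centralized one with full information, can reach an admissible steady state. Since Objective 1 involves only $\xi$, we allow $d$ to be an arbitrary vector.

### B. The averaged grid

The averaged grid replaces $A$ by a deterministic $y\in[0,1]^n$. We measure the deviation of $y$ from $\rho$ by

$$
\mathcal D(y):=\sum_i\min\{\mathrm{KL}(Q_i\|P_i):Q_i\text{ has mean }y_i\},
$$

with $\min\emptyset=\inf\emptyset=\infty$. For yes/no decisions, the $i$-th term is $y_i\ln\frac{y_i}{\rho_i}+(1-y_i)\ln\frac{1-y_i}{1-\rho_i}$.

Pinsker's inequality gives $\mathcal D(y)\ge2\|y-\rho\|^2$. If $\mathcal D(y)<\infty$, let $Q_y$ be the product of the minimizing laws. Data processing gives, for every event $E$,

$$
Q_y(E)\ln\frac1{P(E)}\le\mathcal D(y)+\ln2. \tag{5}
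$$

Finally, the *entropy distance to failure*, for an extra deficit $a$ and a band $\Delta'$, is

$$
\mathcal J(a,\Delta'):=\inf\{\mathcal D(y):\xi(y)+a\mathbf 1\text{ is not }\Delta'\text{-feasible}\}.
$$

## IV. Adoption Threshold

### A. A regularized voltage drop

For $\kappa>0$, let $H:=\mathcal L+\kappa\mathbb I$ and $K:=H^{-1}$. The matrix $K$ is symmetric and nonnegative, and $K\mathbf 1=\kappa^{-1}\mathbf 1$. Let $Z(\xi)$ be the least element in Lemma 1(a), which now exists for every $\xi$. Linear programming duality gives

$$
Z_i(\xi)=\max_{g\in\mathcal P_i}g^\top\xi,\qquad \mathcal P_i:=\{g\ge0:Hg\le e_i\}. \tag{6}
$$

In particular, $Z_i$ is nonnegative and subadditive. From the definitions, for every band $\Delta'$,

$$
\xi\text{ is }\Delta'\text{-feasible}\ \Longrightarrow\ Z(\xi)\le\Delta'\mathbf 1\ \Longrightarrow\ \xi-\kappa\Delta'\mathbf 1\text{ is }\Delta'\text{-feasible}. \tag{7}
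$$

Note that $Ke_i\in\mathcal P_i$. By Lemma 2, every $g\in\mathcal P_i$ satisfies

$$
g\le Ke_i,\quad \mathbf 1^\top g\le\frac1\kappa,\quad \|g\|_\infty\le\kappa q,\quad \|g\|^2\le q,\qquad q:=\frac1{n\kappa^2}+\frac{\sqrt{2r}}{\kappa^{3/2}}. \tag{8}
$$

We now show that centered fluctuations produce a small drop at any given node, however large the network is.

**Lemma 3 (Fluctuations).** Let $M$ be a random vector with $\mathbb E(h^\top M)^2\le w^2\|h\|^2/4$ for all $h\in\mathbb R^n$. Then, for every $i$,

$$
\mathbb E\,Z_i(M)\le 9wr^{1/4}\kappa^{-3/4}+\frac{4w}{\kappa\sqrt n}. \tag{9}
$$

*Proof.* Let $X_t$ be the continuous-time Markov chain with generator $-\mathcal L$, independent of $M$. For fixed $M$, define

$$
\tilde z_i:=\mathbb E_i\sup_{t\ge0}\int_0^te^{-\kappa u}M_{X_u}\,du\ \ge0,
$$

where $\mathbb E_i$ averages over the chain started at $i$. Restricting the supremum to times after the first jump yields $(\mathcal L_{ii}+\kappa)\tilde z_i\ge M_i-\sum_{j\ne i}\mathcal L_{ij}\tilde z_j$. Hence $Z(M)\le\tilde z$.

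Let $S_t:=\int_0^tM_{X_u}du$, and let $T$ be an independent exponential time of rate $\kappa$. The discounted integral up to $t$ is the average of $S_{\min(t,T)}$ over $T$. Therefore $\mathbb EZ_i(M)\le\mathbb E\max_{t\le T}|S_t|$.

An increment of $S$ over an interval of length $h$ equals $\ell^\top M$, where $\ell$ is the vector of occupation times. By the Markov property, and by (8) with $1/h$ in place of $\kappa$,

$$
\mathbb E\|\ell\|^2\le2h\max_j\int_0^h(e^{-u\mathcal L})_{jj}\,du\le2eh\max_j\big[(\mathcal L+h^{-1}\mathbb I)^{-1}\big]_{jj}\le2eh\Big(\frac hn+\sqrt{2rh}\Big).
$$

The increment thus has root mean square at most

$$
s(h):=w\sqrt{e/2}\,\big(h/\sqrt n+(2r)^{1/4}h^{3/4}\big).
$$

Fix $T$. At a dyadic point of $[0,T]$, $S$ is a sum of at most one dyadic increment from each level $k\ge0$, and level $k$ contains $2^k$ increments. By continuity of $S$,

$$
\mathbb E\max_{t\le T}|S_t|\le\sum_{k\ge0}2^{k/2}s(2^{-k}T)\le\frac{4wT}{\sqrt n}+9wr^{1/4}T^{3/4}.
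$$

Averaging over $T$ and using Jensen's inequality gives (9). ∎

### B. Main result

Choose a current tolerance $\varepsilon>0$ and a relative tolerance $\delta\in(0,\frac12]$ such that

$$
9\Big(\frac{rw^4}{\varepsilon^3\Delta}\Big)^{1/4}+\frac{4w}{\varepsilon\sqrt n}\le\delta^2. \tag{10}
$$

Set $\kappa:=\varepsilon/\Delta$. The entropy needed to overload node $i$, with tightened and with relaxed limits, is

$$
\begin{aligned}
J_i^-&:=\inf\{\mathcal D(y):Z_i(\xi(y)+\varepsilon\mathbf 1)>(1-\delta)\Delta\},\\
J_i^+&:=\inf\{\mathcal D(y):Z_i(\xi(y))>(1+\delta)\Delta\}.
\end{aligned}
$$

Define

$$
\lambda^-:=\sum_ie^{-(1-\delta)J_i^-},\qquad \lambda^+:=\sum_ie^{-J_i^+/(1-\delta)},\qquad C_n:=1+\Big(\frac{16w^2\ln n}{\delta^2\varepsilon^2}\Big)^2.
$$

**Theorem 1 (Adoption threshold).** Let Assumption 1 and (10) hold. For every connected grid, the following statements hold:

(a) $p_f\le\lambda^-$.

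(b) $1-p_f\le\exp\big(-(\lambda^+-1)/(4C_n)\big)+1/n$.

(c) With $J^-:=\mathcal J(\varepsilon,(1-\delta)\Delta)$ and $J^+:=\mathcal J(-2\varepsilon,(1+\delta)\Delta)$,

$$
\tfrac14e^{-J^+/(1-\delta)}\le p_f\le n\,e^{-(1-\delta)J^-}.
$$

*Proof.* By (10), the right side of (9) is at most $\delta^2\Delta$. So, for every $M$ as in Lemma 3, Markov's inequality shows that

$$
Z_i(M)\le\delta\Delta\quad\text{with probability at least }1-\delta. \tag{11}
$$

*Part (a).* By (7), failure implies one of the events $F_i:=\{Z_i(\xi(A)+\varepsilon\mathbf 1)>\Delta\}$. Suppose $P(F_i)>0$, and let $Q:=P(\cdot\mid F_i)$. Define the random vector $y$ by

$$
y_j:=\mathbb E_Q[A_j\mid A_1,\dots,A_{j-1}].
$$

Since $P$ is a product law, the chain rule gives

$$
\ln\frac1{P(F_i)}=\mathrm{KL}(Q\|P)\ge\mathbb E_Q\,\mathcal D(y).
$$

Write $\xi(A)=\xi(y)+M$, with $M:=W(y-A)$. Under $Q$, the entries of $M$ are martingale differences with variance at most $w^2/4$, so (11) applies. When $Z_i(M)\le\delta\Delta$, subadditivity gives $Z_i(\xi(y)+\varepsilon\mathbf 1)>(1-\delta)\Delta$, and hence $\mathcal D(y)\ge J_i^-$. Thus $\ln(1/P(F_i))\ge(1-\delta)J_i^-$. A union bound proves (a).

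*Part (b).* We construct certificates of failure that each depend on few prosumers. Put

$$
t:=\frac{\delta\Delta}4,\qquad \tau:=\frac{\kappa t^2}{w^2\ln n},\qquad \mathcal N_i:=\{j:K_{ij}\ge\tau\}.
$$

The rows and columns of $K$ sum to $1/\kappa$. So each $\mathcal N_i$ has at most $N:=1/(\kappa\tau)=16w^2\ln n/(\delta\varepsilon)^2$ elements, and each node belongs to at most $N$ of these sets.

Consider a node $i$ with $J_i^+<2\ln n$. By (6), there are $y$ and $g\in\mathcal P_i$ with $g^\top\xi(y)>\Delta+4t$, where $\mathcal D(y)\le2\ln n$ is arbitrarily close to $J_i^+$. Split $g=g'+g''$, with $g'$ the restriction of $g$ to $\mathcal N_i$. By (8), $\|g''\|^2\le\tau/\kappa=t^2/(w^2\ln n)$. Pinsker's and Hoeffding's inequalities then give

$$
|g''^\top(\xi(y)-\xi(\rho))|\le t,\qquad P\big(g''^\top(\xi(A)-\xi(\rho))<-t\big)\le n^{-2}. \tag{12}
$$

The event

$$
E_i:=\{g'^\top\xi(A)+g''^\top\xi(\rho)>\Delta+t\}
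$$

depends only on the prosumers in $\mathcal N_i$. Under $Q_y$, the variable that defines it has mean at least $\Delta+3t$. Its standard deviation is at most $w\sqrt q/2\le\delta^2\Delta/8$, by (8) and (10). Chebyshev's inequality gives $Q_y(E_i)\ge1-\delta$, and (5) gives

$$
P(E_i)\ge\tfrac14e^{-\mathcal D(y)/(1-\delta)}.
$$

Each $\mathcal N_i$ meets at most $N^2$ of the others. We can therefore split the nodes under consideration into at most $1+N^2=C_n$ classes, each with pairwise disjoint sets $\mathcal N_i$. The nodes left out contribute at most $1$ to $\lambda^+$. Hence, up to an arbitrarily small error, some class satisfies $\sum P(E_i)\ge(\lambda^+-1)/(4C_n)$. The events in this class are independent, so the probability that none occurs is at most $\exp(-\sum P(E_i))$.

If $E_i$ occurs and the exceptional event in (12) does not, then $g^\top\xi(A)>\Delta$. By (6) and (7), the grid is then infeasible. The exceptional events have total probability at most $1/n$, which proves (b).

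*Part (c).* The first implication in (7) gives $J_i^-\ge J^-$ for all $i$, so the upper bound follows from (a).

For the lower bound, take $y$ with $\mathcal D(y)<\infty$ such that $\xi(y)-2\varepsilon\mathbf 1$ is not $(1+\delta)\Delta$-feasible. By the second implication in (7), $Z_i(\xi(y))>(1+\delta)\Delta$ for some $i$. Apply (11) under $Q_y$ to $M=\xi(y)-\xi(A)$. With probability at least $1-\delta$ we get $Z_i(\xi(A))>\Delta$, so the grid is infeasible. Now use (5) and take the infimum over $y$. ∎

**Remark 1 (Reading the threshold).** For fixed $\varepsilon/w$ and $\delta$, condition (10) holds as soon as $\Delta/(rw)$ and $n$ exceed constants, and then $C_n=O(\ln^2n)$. The quantities $J_i^-$ and $J_i^+$ solve the same problem, with capacities that differ by $\varepsilon$ and voltage limits that differ by $2\delta\Delta$. Parts (a) and (b) therefore place the transition from likely feasibility to likely failure where $\sum_ie^{-J_i}$ crosses one, up to these tolerances and a factor $C_nn^{O(\delta)}$. When all nodes are alike, this means $J_i\approx\ln n$.

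**Remark 2 (Some tolerance is necessary).** Consider a star with $k$ leaves, line resistances $r$ and $\Delta\ge rw/2$. The hub has the fixed deficit $k(\Delta/r-w/8)$. Leaf $j$ has the surplus $\Delta/r+w(y_j-\frac12)$ and adopts fully with probability $\frac12$, and otherwise not at all.

A line carries at most $\Delta/r$, so the grid is feasible exactly when $\sum_j(\frac12-y_j)^+\le k/8$. Pinsker's inequality gives $\mathcal J(0,\Delta)\ge k/32$. Yet for $y=A$ the sum is close to $k/4$, so $p_f\to1$ as $k\to\infty$. Without tolerances, the most likely failure of the averaged model can thus be entirely misleading.

## V. Reserves and Decentralized Control

Suppose that a plan computed from mean adoption leaves a current reserve $\mu>0$ at each node and a voltage reserve $\nu\in(0,\Delta]$. That is,

$$
\xi(\rho)+\mu\mathbf 1\ \text{ is }(\Delta-\nu)\text{-feasible}. \tag{13}
$$

Individual prosumers may be net consumers or net producers. Let $\sigma^2:=\max_iw_i^2\operatorname{Var}A_i\le w^2/4$.

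**Proposition 1 (Reserve law).** Consider a sequence of connected grids with $n\to\infty$ that satisfy Assumption 1 and (13). All data, including $\eta\in(0,1)$, may depend on $n$. Let $B:=\ln(n/\eta)$, and assume

$$
\liminf\frac\sigma w>0,\qquad \frac\mu w\to0,\qquad \frac{n\mu^2}{w^2B}\to\infty,\qquad \liminf\frac{\mu^3\nu}{r\sigma^4B^2}>\frac38. \tag{14}
$$

Then $p_f\le\eta$ for all large $n$. For rings with all resistances equal to $r$, the constant $3/8$ can be replaced by $3/32$.

*Proof.* Voltage drops add. By (13), it suffices that $W(\rho-A)-\mu\mathbf 1$ be $\nu$-feasible. We apply Theorem 1(c) to this deficit and to the band $\nu$, with $\delta=\theta$ and $\varepsilon=\theta\mu$ for a small fixed $\theta\in(0,\frac12)$. Condition (10) holds for large $n$, by (14).

Let $B':=B/(1-\theta)$. It remains to show that

$$
\zeta:=W(\rho-y)-(1-\theta)\mu\mathbf 1
$$

is $(1-\theta)\nu$-feasible whenever $\mathcal D(y)\le B'$.

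For $g\in\mathbb R^n$ and $0<s<3/(w\|g\|_\infty)$, the variational formula for entropy and Bernstein's bound on the moment generating function give

$$
s\,g^\top W(\rho-y)\le\mathcal D(y)+\frac{s^2\sigma^2\|g\|^2}{2(1-sw\|g\|_\infty/3)}.
$$

Optimizing over $s$ yields

$$
g^\top W(\rho-y)\le\sigma\sqrt{2B'}\,\|g\|+\tfrac13wB'\|g\|_\infty. \tag{15}
$$

Taking $g=\mathbf 1$ and using (14) shows that $\mathbf 1^\top\zeta\le0$ for large $n$. By Lemma 1(b), each positive entry of the least drop equals $g^\top\zeta$ for some $g$ satisfying (4). Put $a:=\sigma\sqrt{2B'}\,(\frac23\sqrt{2r})^{1/2}$. For $B'\ge1$, (4) and (15) give

$$
\begin{aligned}
g^\top\zeta&\le\big[am^{3/4}-(1-2\theta)\mu m\big]+\big[2wB'\sqrt{rm}-\theta\mu m\big]\\
&\le\frac{3r\sigma^4B'^2}{8(1-2\theta)^3\mu^3}+\frac{rw^2B'^2}{\theta\mu},
\end{aligned}
$$

where each bracket has been maximized over $m\ge0$. The last term is negligible compared with the preceding one, because $\mu/w\to0$. For small $\theta$ and large $n$, the sum is below $(1-\theta)\nu$ by (14). On a ring, use (4) with $r/4$. ∎

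Proposition 1 allows any response of the sources. Reserves of the same order suffice for a response that needs no communication, and here the bound is non-asymptotic.

**Proposition 2 (Droop control).** Let Assumption 1 hold, and let $\mu,\nu>0$. Suppose that a plan $(\bar I_s,\bar V)$ satisfies $\bar I_s-I_l\mathbf 1+W\rho=\mathcal L\bar V$ and

$$
\mu\le\bar I_{si}\le I_{si}^{\max}-\mu,\qquad V^{\min}+\nu/2\le\bar V_i\le V^{\max}-\nu/2.
$$

With $\kappa:=2\mu/\nu$, apply

$$
u_s=\bar V+R_sI_s-\kappa^{-1}(I_s-\bar I_s),\qquad u_{li}=1-\Psi_iA_i.
$$

Then (1) converges from every initial state. Moreover, let $\eta\in(0,1)$ and $B:=\ln(2n/\eta)$, and suppose that

$$
\frac{w^2B}{2n\mu^2}+w^2B\sqrt{\frac r{\mu^3\nu}}\le1. \tag{16}
$$

Then, with probability at least $1-\eta$, the limit satisfies (3) with $y=A$, and $\|I_s-\bar I_s\|_\infty\le\mu$.

*Proof.* The closed loop is (1) with constant inputs and with $\kappa^{-1}\mathbb I$ in place of $R_s$. It converges by [1, Prop. 1].

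At the limit, $V-\bar V=-U$ and $I_s-\bar I_s=\kappa U$, where $U:=KW(\rho-A)$. By (8) and Hoeffding's inequality,

$$
P(\|U\|_\infty>\nu/2)\le2n\exp\Big(-\frac{\nu^2}{2w^2q}\Big).
$$

Condition (16) is exactly $2w^2qB\le\nu^2$. ∎

## VI. Case Studies

**Scenario 1: identical prosumers.** Each prosumer adopts fully with probability $\rho$, and otherwise not at all. The deficits are $\xi_i=w(\rho_0-A_i)$, with a fixed $\rho_0\in(0,1)$. The averaged grid is then feasible exactly when $\rho\ge\rho_0$, whatever the network. Let

$$
\chi:=\frac\Delta{rw},\qquad \gamma(c):=\Big(c\,\rho_0^2(1-\rho_0)^2\,\frac{\ln^2n}\chi\Big)^{1/3}.
$$

We consider two networks with all resistances equal to $r$. One is the ring, which is the topology simulated in [1]. The other is the *comb*, in which $\lfloor n/(2\lceil\chi\rceil)\rfloor$ feeders of $\lceil\chi\rceil$ prosumers each hang from a path formed by the remaining prosumers.

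**Proposition 3 (Critical adoption).** Let $n\to\infty$, $\chi/\ln^2n\to\infty$ and $\chi=n^{o(1)}$, and fix $c>0$.

(a) If $c>3/8$ and $\rho\ge\rho_0+\gamma(c)$, then $p_f\to0$ on every connected network.

(b) If $c<3/8$ and $\rho\le\rho_0+\gamma(c)$, then $p_f\to1$ on the comb.

(c) On the ring, both statements hold with $3/32$ in place of $3/8$.

*Proof.* Since $p_f$ is nonincreasing in $\rho$, we may take $\rho=\rho_0+\gamma(c)$. Set $\mu:=w\gamma(c)$. The statements on $p_f\to0$ follow from Proposition 1 with $\nu=\Delta$ and $\eta=1/\ln n$.

For the converse, let $\ell:=\lceil\sqrt{6\Delta/(r\mu)}\rceil$. Then $\ell\to\infty$ and $\ell=O(\chi^{2/3})$. Let $j$ denote the distance from a node $i$, and define $g$ as follows:

- On the comb, $i$ is the tip of a feeder and $g=r(\ell-j)^+$. Then $\|g\|^2\sim r^2\ell^3/3$.
- On the ring, $i$ is any node and $g=\frac r2(\ell-j)^+$. Then $\|g\|^2\sim r^2\ell^3/6$.

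In both cases, $\mathcal Lg\le e_i$ and $\mathbf 1^\top g\sim r\ell^2/2$. Any $z\in[0,\Delta]^n$ with $\mathcal Lz\ge\xi$ satisfies $g^\top\xi\le z^\top\mathcal Lg\le\Delta$. The grid therefore fails on the event

$$
E:=\{wg^\top(\rho\mathbf 1-A)>t\},\qquad t:=\Delta+\mu\mathbf 1^\top g\sim4\Delta.
$$

Direct substitution gives $t^2/(2\sigma^2\|g\|^2)\sim\beta\ln n$, where $\beta=\sqrt{8c/3}$ on the comb and $\beta=\sqrt{32c/3}$ on the ring. By hypothesis, $\beta<1$.

Fix $\theta>0$ with $(1+\theta)^2\beta<1$, and let $y:=\rho\mathbf 1-(1+\theta)t\,g/(w\|g\|^2)$. Then $\|y-\rho\mathbf 1\|_\infty=O(\mu/w)\to0$. A second-order expansion gives $\mathcal D(y)\sim(1+\theta)^2\beta\ln n$.

Under $Q_y$, the variable defining $E$ has mean $(1+\theta)t$ and variance $O(t^2/\ln n)$, so $Q_y(E)\to1$. By (5), $P(E)\ge n^{-(1+\theta)^2\beta-o(1)}$. Both networks contain $n^{1-o(1)}$ copies of $g$ with disjoint supports. The corresponding events are independent, so $p_f\to1$. ∎

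Thus neither constant in Proposition 1 can be lowered. In this regime, halving the excess adoption on the ring requires a voltage band eight times as wide.

**Scenario 2: constant-power loads.** Let demands and capacities now be powers, so that $\xi$ and $w$ are measured in watts. In terms of $v:=V^2$, prosumer $i$ injects the power

$$
p_i(v):=V_i(\mathcal LV)_i=\sum_{j\ne i}|\mathcal L_{ij}|\big(v_i-\sqrt{v_iv_j}\big).
$$

Call $\xi$ *power-feasible in $[\underline v,\overline v]$* if $p(v)+\xi\le0$ for some $v\in[\underline v,\overline v]^n$, where $\underline v\ge0$.

This is the physical condition, as in Lemma 1(c). Indeed, the solutions are closed under entrywise maxima. At the greatest solution, each node has either $p_i=-\xi_i$, or $v_i=\overline v$ and $p_i\ge0$.

**Proposition 4 (Exact power flow).** Let Assumption 1 hold on a connected grid. Let $\eta\in(0,1)$, $B:=\ln(4n/\eta)$ and $0<\alpha\le\min(\underline v,\overline v-\underline v)$. Suppose that $\varepsilon>0$ satisfies

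$$
n\varepsilon^2\ge4w^2B,\qquad \varepsilon^3\alpha\ge128\,rw^4B^2. \tag{17}
$$

(a) If $\xi(\rho)+\varepsilon\mathbf 1$ is power-feasible in $[\underline v-\alpha,\overline v-2\alpha]$, then $\xi(A)$ is power-feasible in $[\underline v,\overline v]$ with probability at least $1-\eta$.

(b) If $\xi(\rho)-\varepsilon\mathbf 1$ is not power-feasible in $[\underline v+\alpha,\overline v+2\alpha]$, then that probability is at most $\eta$.

*Proof.* The Cauchy–Schwarz inequality gives $p(v+v')\le p(v)+p(v')$, so deficits and bands can be added. It therefore suffices to prove the following claim for each choice of sign in $M:=\pm W(\rho-A)$: with probability at least $1-\eta$, the vector $M-\varepsilon\mathbf 1$ is power-feasible in $[\alpha,2\alpha]$.

Define

$$
\Gamma_i(f):=\tfrac12\sum_{j\ne i}|\mathcal L_{ij}|(f_i-f_j)^2,\qquad\text{so that}\qquad \Gamma(f)=f\,\mathcal Lf-\tfrac12\mathcal L(f^2).
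$$

For $v\ge\alpha\mathbf 1$, we have

$$
p(v)=\tfrac12\mathcal Lv+\Gamma(\sqrt v)\le\tfrac12\mathcal Lv+\frac{\Gamma(v)}{4\alpha}. \tag{18}
$$

Set $\kappa:=4\varepsilon/\alpha$ and

$$
U:=KM,\qquad Y:=\frac4\alpha K\Gamma(U)\ge0,\qquad \tilde Y:=Y-\frac{Y^2}\alpha.
$$

Suppose first that $\|U\|_\infty\le\alpha/8$ and $\|Y\|_\infty\le\alpha/8$. Then $v:=\frac32\alpha\mathbf 1-2(U+\tilde Y)$ lies in $[\alpha,2\alpha]^n$, and $\Gamma(\tilde Y)\le\Gamma(Y)$. Since $\mathcal LY=\frac4\alpha\Gamma(U)-\kappa Y$,

$$
\mathcal L\tilde Y=\Big(\mathbf 1-\frac{2Y}\alpha\Big)\mathcal LY+\frac2\alpha\Gamma(Y)\ge\frac2\alpha\big(\Gamma(U)+\Gamma(\tilde Y)\big)-\kappa Y.
$$

Also $\Gamma(v)\le8\Gamma(U)+8\Gamma(\tilde Y)$. Substituting both inequalities in (18) gives

$$
p(v)\le-M+\kappa(U+Y)\le-M+\varepsilon\mathbf 1,
$$

as required.

It remains to estimate the probability of the two bounds. For $f=Ke_l$, we have $\mathcal Lf=e_l-\kappa f$, and hence $\Gamma(f)\le K_{ll}e_l-\frac12H(f^2)$. Applying $K$, summing over $l$ and using (8) gives

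$$
\sum_lK\Gamma(Ke_l)\le q\mathbf 1.
$$

Thus $\alpha Y_i/4=\sum_k(h_k^\top M)^2$ for nonzero deterministic vectors $h_k$ with $\sum_k\|h_k\|^2\le q$.

By Hoeffding's lemma, $h_k^\top M$ is sub-Gaussian with variance proxy $w^2\|h_k\|^2/4$. Hence $\mathbb E\exp\big((h_k^\top M)^2/(w^2\|h_k\|^2)\big)\le\sqrt2$. Jensen's inequality now gives $\mathbb E\exp\big(\alpha Y_i/(4w^2q)\big)\le\sqrt2$. Together with Hoeffding's inequality for $U_i$, this yields

$$
P(Y_i>\alpha/8)+P(|U_i|>\alpha/8)\le4\exp\Big(-\frac{\alpha^2}{32w^2q}\Big).
$$

By (17), $32w^2qB\le\alpha^2$. A union bound over $i$ proves the claim. ∎

**Remark 3 (The order is optimal).** Take identical prosumers, $\overline v\le2\underline v$ and $\alpha=\overline v-\underline v$. A flat plan then satisfies the hypothesis of (a) as soon as $w(\rho-\rho_0)\ge\varepsilon$. Conversely, $p(v)\ge\frac12\mathcal Lv$ shows that power-feasibility implies $(\alpha/2)$-feasibility. Hence, in the regime of Proposition 3 with $\Delta=\alpha/2$, a reserve of order $(rw^4\ln^2n/\alpha)^{1/3}$ is also necessary on the ring.

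## VII. Conclusions and Future Research

For independent adoption and constant-current loads, an averaged model predicts the steady-state feasibility of any connected DC grid, once small tolerances and an entropy budget are included. A reliability level $1-\eta$ calls for a budget between about $\ln(1/\eta)$ and $\ln(n/\eta)$. In the asymptotic regime considered, the worst-case excess adoption decays only as the cube root of the inverse voltage band, and droop control attains this order.

Several limitations remain. The constants in (10) are not optimized, so Theorem 1 is informative only for very large $\Delta/(rw)$; Proposition 2 is the bound to use for moderate values. We do not give an efficient algorithm for $\mathcal J$ on general networks. For constant-power loads, we obtain the optimal order of the reserve but not its constant. Finally, our guarantees concern steady states and independent households. Extending them to transients, and to adoption that spreads through a social network, are natural next steps.
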